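# How Suboptimally Should a Leader Act? A Classification of Inferability Gaps in Repeated Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that deploys a fixed randomized strategy is judged by what others have seen it do. We determine what this costs a leader that interacts $K$ times with a learning follower. The answer depends on an integer $L$, which we call the depth of the game. If $L$ is finite, the best fixed strategy loses $\Theta(K^{1/(2-2^{-L})})$ relative to the Stackelberg value. If $L$ is infinite, it loses $O(\sqrt K)$. Thus the only exponents above $1/2$ are $1,\,2/3,\,4/7,\,8/15,\dots$, and all of them occur. The classification covers dynamic games with a far-sighted follower, for almost every follower utility and every leader utility. There, the lower bound holds against every learning rule with square-root regret. For a maximum entropy follower with growing rationality, the classification covers every bimatrix game. In nondegenerate bimatrix games, we also find the exact leading constant. The same integer determines the loss caused by a finite sample, by bounded rationality, and by approximate best responses.

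## I. Introduction

People and machines learn how an autonomous system behaves by watching it. A pedestrian cannot read a car's software, but can count how often the car has stopped. The designer of the car should therefore choose a strategy that performs well while the pedestrian is still learning.

Karabag, Smith, Mehr, Fridovich-Keil, and Topcu [1] model this problem as a repeated Stackelberg game. The leader fixes a mixed strategy, and the follower responds to an estimate built from earlier interactions. They bound the resulting *inferability gap* of a given strategy and show that a strategy that is suboptimal under full information can perform better under inference. Their results leave the leader's optimization problem open. How much does the best strategy lose? How far from optimal should it be? Which games have large gaps? In dynamic games, their analysis is also limited to myopic followers.

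We answer these questions by associating a *depth* $L\in\{0,1,2,\dots,\infty\}$ with each game. For finite $L$, the smallest cumulative loss over $K$ interactions has order

$$K^{\alpha_L},\qquad \alpha_L=\frac{1}{2-2^{-L}}.$$

When the follower is nondegenerate, every strategy that achieves this order gives up $\Theta(K^{\alpha_L-1})$ of full-information return per interaction. No learning rule with square-root regret can lower the order, even if it knows the leader's utility. For infinite $L$, the loss is $O(\sqrt K)$.

Depth measures an indirect effect of estimation errors. A response may be harmless at the Stackelberg strategy, yet become costly when the leader moves to discourage another response. The leader must then discourage both, which may make a third response costly. Along a chain of length $L$, it needs margins on $L$ different scales. No other mechanism produces a loss above $\sqrt K$, even in dynamic games, where returns are nonlinear in the strategy.

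For bimatrix games, we compute the depth by linear programming. With a nondegenerate follower, we also obtain the leading constant of the loss and strategies that approach it. Almost every bimatrix game has depth $1$ or $\infty$, and every finite positive depth occurs with utilities in $\{-1,0,1\}$.

*Related work:* Our model is that of [1], which builds on commitment to mixed strategies [2], [3]. Limited observation was studied for security games in [4], [5]. Muthukumar and Sahai [6] consider one interaction after $k$ samples. They move the commitment into the interior of a best-response region and lose $\tilde O(k^{-1/2})$. Combining this move with the exponential tail bound in [1] already gives an $O(K^{2/3})$ upper bound when the desired response can be strictly induced. Our contributions are the converse, the classification, the constants, and the treatment of far-sighted followers.

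Gan et al. [7] study approximately optimal followers. Lin and Chen [8] show that expected follower regret $\eta$ costs the leader $\Theta(\sqrt\eta)$ in the worst case. Corollary 1 gives the exact order for each game of finite positive depth, both in their bimatrix setting and in the nondegenerate setting of [6]. Donahue et al. [9] obtain an exponent $2/3$ in a different problem, where both players learn their utilities. Leaders that vary their strategies can exploit learning followers [10], [11]. We do not consider such leaders.

Our definition of depth is modeled on facial reduction [12], and its role resembles that of the singularity degree in error bounds [13]. Games have been classified by their rates in partial monitoring [14]. Our exponents also arise in batched bandits [15], where they count batches. The statistical part of our converse is a change of measure in the style of [16].

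## II. Notation and Preliminaries on Stackelberg Games

The positive constants $c$ and $C$ may change between lines. They depend only on the game and on the constant $R$ of Section III. We write $f\asymp g$ if $cg\le f\le Cg$. The $i$-fold iterated logarithm is $\log^{(i)}$, with $\log^{(0)}t=t$. A maximum over an empty set is $0$.

### A. Dynamic Stackelberg Games

A game has a finite set $\mathcal S$ of nonterminal states, finite action sets $\mathcal A$ and $\mathcal B$, utilities $f^{\rm l},f^{\rm f}:\mathcal S\times\mathcal A\times\mathcal B\to\mathbb R$, a transition kernel, and an initial distribution. An *interaction* is one run of the game, with simultaneous moves at each step.

The leader's strategy is $x\in X=(\Delta^{\mathcal A})^{\mathcal S}$. A *response* is a map $\pi\in\Pi=\mathcal B^{\mathcal S}$. Let $u_\pi(x)$ and $w_\pi(x)$ be the expected total returns of the leader and the follower. We use the termination and reachability conditions of [1], uniformly in $x$.

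**Assumption 1.** Each step ends the interaction with probability at least $1-\gamma>0$. Under every $x$ and $\pi$, each state is visited with probability at least $\rho>0$.

The returns are then smooth on a neighborhood of $X$. The expected number $N_{x,\pi}(s)$ of visits to $s$ lies in $[\rho,1/(1-\gamma)]$. Define

$$r_\pi(x)=\max_{\pi'}w_{\pi'}(x)-w_\pi(x),\qquad BR(x)=\{\pi:r_\pi(x)=0\},\qquad X_\pi=\{x:r_\pi(x)=0\}.$$

The Stackelberg return and the Stackelberg value are

$$SR(x)=\max_{\pi\in BR(x)}u_\pi(x),\qquad V=\max_{x\in X}SR(x).$$

The leader's loss against $\pi$ is $\ell_\pi(x)=V-u_\pi(x)$. **Note that $\ell_\pi\ge0$ on $X_\pi$.** A pair $(x^*,\pi^*)$ is *optimal* if $x^*\in X_{\pi^*}$ and $\ell_{\pi^*}(x^*)=0$.

Let $\psi^\pi_{s,b}(x)$ be the follower's value at $s$ under $(x,\pi)$, minus its value from playing $b$ once and then following $\pi$. Telescoping gives the performance difference identity [18]:

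$$w_\pi(x)-w_{\pi'}(x)=\sum_sN_{x,\pi'}(s)\,\psi^\pi_{s,\pi'(s)}(x).\tag{1}$$

Hence $x\in X_\pi$ if and only if all $\psi^\pi_{s,b}(x)$ are nonnegative. Call $(s,b)$ *active* at $x$ if $b\ne\pi(s)$ and $\psi^\pi_{s,b}(x)=0$.

The follower is *nondegenerate* if the following holds for every $\pi$ and $x\in X_\pi$: the gradients of the active functions $\psi^\pi_{s,b}$ are linearly independent on the tangent space of the smallest face of $X$ containing $x$. This condition does not involve the leader's utility.

**Lemma 1.** *For fixed transitions, the follower is nondegenerate for almost every $f^{\rm f}$.*

The proofs of all lemmas are in the appendix.

### B. Special Case: Static Bimatrix Stackelberg Games

With one state and $\gamma=0$, responses are columns $j\in\{1,\dots,n\}$ of utility matrices $A$ and $B$. We have $u_j(x)=x^\top A_j$ and $w_j(x)=x^\top B_j$. Nondegeneracy is then the follower's half of the usual condition for bimatrix games.

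We call a game *regular* if it is a bimatrix game or its follower is nondegenerate. All games below are regular.

### C. The Depth of a Game

Fix an optimal pair $(x^*,\pi^*)$, and let $D_0$ be the tangent cone of $X_{\pi^*}$ at $x^*$. For $i\ge0$, define

$$\begin{aligned}J_i&=\{\pi\in BR(x^*):\nabla(w_{\pi^*}-w_\pi)(x^*)\cdot h=0\text{ for all }h\in D_i\},\\ D_{i+1}&=\{h\in D_i:\nabla u_\pi(x^*)\cdot h=0\text{ for all }\pi\in J_i\}.\end{aligned}$$

To first order, $J_i$ contains the responses that no move in $D_i$ can discourage. The moves in $D_{i+1}$ cost the leader nothing against these responses.

The *depth of the pair* is the first $i$ for which some $\pi\in J_i$ has $\ell_\pi(x^*)>0$. It is $\infty$ if there is no such $i$. The *depth $L$ of the game* is the largest depth of an optimal pair. The sets $J_i$ increase and stay constant once two consecutive ones agree. A finite depth is therefore less than $|\Pi|$.

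## III. Problem Formulation: Repeated Stackelberg Games With Inference

### A. The Leader's Problem

The leader uses one strategy $x$ in interactions $0,1,\dots,K$. Before interaction $k$, the follower selects a response $\pi_k$ from the states and actions it has observed. Its rule may be randomized and may depend on the game, but not on $x$.

As in [1], the initial interaction is not scored. Let $IR_k(x)=\mathbb E_x[u_{\pi_k}(x)]$ and $T_\pi(x,K)=\sum_{k=1}^K\Pr_x(\pi_k=\pi)$. We study

$$G_K(x)=\sum_{k=1}^K\big(V-IR_k(x)\big)=\sum_\pi\ell_\pi(x)T_\pi(x,K),\qquad G_K=\inf_{x\in X}G_K(x).$$

Minimizing $G_K(x)$ is the leader's problem in [1]. This quantity is the sum of the cumulative inferability gap of $x$ and the cost $K(V-SR(x))$ of acting suboptimally.

### B. Learning Rules of the Follower

Let $\hat x_k(s)$ be the leader's empirical action distribution at $s$ before interaction $k$. It is uniform if $s$ has not been visited. We consider two specific rules.

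- The *plug-in rule* selects $\pi_k\in BR(\hat x_k)$, with any tie-breaking.
- The *annealed rule* selects $\pi$ with probability proportional to $\exp(\sqrt k\,w_\pi(\hat x_k))$. It is a maximum entropy response with growing rationality, also known as decreasing Hedge [17].

More generally, a rule is *no-regret* if some constant $R$ satisfies $\sum_\pi r_\pi(x)T_\pi(x,K)\le R\sqrt K$ for all $x$ and $K$. It is *efficient* if some $R$ satisfies $r_\pi(x)^2T_\pi(x,K)\le R$ for all $x$, $\pi$, and $K$. Efficient rules are no-regret because $T_\pi\le K$. Lemma 3 shows that both specific rules are efficient.

**Table I.** Settings and results for finite depth.

| Game | Follower's rule | Result | Theorem |
|---|---|---|---|
| Regular | Any efficient rule | $G_K=O(K^{\alpha_L})$ | 1 |
| Nondegenerate follower | Any no-regret rule | $G_K=\Omega(K^{\alpha_L})$ | 2 |
| Regular | Annealed | $G_K=\Omega(K^{\alpha_L})$ | 2 |
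| Bimatrix, nondegenerate follower | Plug-in | $G_K\sim\kappa K^{\alpha_L}$ | 3 |

### C. An Example Where One Margin Is Not Enough

In the *guessing game*, each player names a number in $\{1,\dots,n\}$. The follower earns $1$ for a match and $0$ otherwise. The leader earns $-1$ for a match, $1$ if its number is one below the follower's, and $0$ otherwise. Thus $B=I$, and the follower is nondegenerate. With $x_0=0$, we have $u_j(x)=x_{j-1}-x_j$. For $n\ge2$, the value is $V=0$.

Take $n=3$. At the uniform strategy, only the guess $1$ hurts the leader. Lowering $x_1$ discourages that guess, but makes the guess $2$ costly. The leader must therefore lower $x_2$ as well, which makes the guess $3$ costly.

The right margins are $x_3-x_1\asymp K^{-2/7}$ and $x_3-x_2\asymp K^{-3/7}$. The three guesses then occur about $K^{4/7}$, $K^{6/7}$, and $K$ times. Their respective losses have orders $1$, $K^{-2/7}$, and $K^{-3/7}$. Each contributes $K^{4/7}$.

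## IV. Performance Bounds Under Inference

**Summary of the technical results:** Section IV-A relates depth to the margins that the leader can create. Sections IV-B and IV-C prove the classification. Sections IV-D and IV-E compute the depth and the leading constant in bimatrix games. Section IV-F treats other imperfect followers.

For $1\le L<\infty$, the relevant margins are

$$\sigma_i=g^{-1+2^{\,i-L-1}}\quad(1\le i\le L+1),\qquad g=K^{\alpha_L}.$$

They satisfy

$$K\sigma_1=g,\qquad \sigma_{i+1}=g\sigma_i^2,\qquad \sigma_{L+1}=1,\qquad \sigma_L^2\le\sigma_1,\qquad \sigma_i=o(\sigma_{i+1}).\tag{2}$$

### A. The Geometry of Near-Optimal Strategies

**Lemma 2.** *For every $\pi^*$ and $x^*\in X_{\pi^*}$, there are a finite set $E$, a number $\delta>0$, and a smooth map $\phi:[0,\delta]^E\to X_{\pi^*}$ with $\phi(0)=x^*$ and the following properties.*

1. *For every $\delta'\in(0,\delta]$, the set $\phi([0,\delta']^E)$ is a neighborhood of $x^*$ in $X_{\pi^*}$. The vectors $\partial_e\phi(0)$ generate the tangent cone.*
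2. *Each $\pi\in BR(x^*)$ has a set $E(\pi)\subseteq E$ such that $r_\pi(\phi(z))\asymp\max_{e\in E(\pi)}z_e$.*
3. *In a bimatrix game, $\phi$ is affine. With a nondegenerate follower, $E(\pi)\neq\emptyset$ for $\pi\ne\pi^*$.*

*Moreover, $\ell_\pi(x)\ge-Cr_\pi(x)$ for all $\pi$ and all $x\in X$.*

We write $\ell_\pi(z)$ for $\ell_\pi(\phi(z))$. At an optimal pair, set

$$E_0=\emptyset,\qquad E_{i+1}=E_i\cup\{e:\partial_e\ell_\pi(0)>0\text{ for some }\pi\in J_i\}.$$

For every $i$ up to the depth of the pair, $D_i$ is generated by $\{\partial_e\phi(0):e\notin E_i\}$, and

$$J_i=\{\pi\in BR(x^*):E(\pi)\subseteq E_i\}.\tag{3}$$

We verify this by induction. The description of $D_i$ implies (3) by property 2. Now let $i$ be below the depth, $\pi\in J_i$, and $e\notin E_i$. Increasing only $z_e$ keeps the strategy in $X_\pi$, where $\ell_\pi\ge0$. Since $\ell_\pi(0)=0$, we get $\partial_e\ell_\pi(0)\ge0$. This gives the description of $D_{i+1}$. It also shows that, for $i$ below the depth,

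$$\ell_\pi(0)=0\quad\text{and}\quad\partial_e\ell_\pi(0)=0\qquad(\pi\in J_i,\ e\notin E_{i+1}).\tag{4}$$

With a nondegenerate follower, $J_0=\{\pi^*\}$, so $L\ge1$.

The first proposition constructs strategies with margins on several scales.

**Proposition 1.** *Suppose an optimal pair has depth at least $d$, where $1\le d<\infty$. For some $\delta>0$ and any numbers $0=\sigma_0<\sigma_1\le\dots\le\sigma_d\le\delta$, $\sigma_{d+1}=1$, there is a strategy $x$ such that every $\pi$ has an index $i\in\{0,\dots,d\}$ with*

$$r_\pi(x)\ge c\sigma_i,\qquad \ell_\pi(x)\le C(\sigma_{i+1}+\sigma_d^2).$$

*If the depth is infinite, then for each $\sigma\in(0,\delta]$ there is an $x$ at which every $\pi$ satisfies $r_\pi(x)\ge c\sigma$ or $\ell_\pi(x)\le C\sigma^2$. In bimatrix games, both squared terms can be replaced by $0$.*

*Proof.* Let $z_e=\sigma_i$, where $i$ is the least index in $\{1,\dots,d-1\}$ with $e\in E_i$. If there is no such index, let $z_e=\sigma_d$. Take $x=\phi(z)$.

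A response outside $BR(x^*)$ has $r_\pi(x)\ge c$ when $\delta$ is small. A response in $BR(x^*)\setminus J_{d-1}$ has $r_\pi(x)\ge c\sigma_d$ by (3). In both cases, the index $d$ works.

For any other response, let $i\le d-1$ be least with $\pi\in J_i$. If $i\ge1$, then $E(\pi)\not\subseteq E_{i-1}$, so $r_\pi(x)\ge c\sigma_i$. The coordinates in $E_{i+1}$ are at most $\sigma_{i+1}$. Hence (4) and Taylor's theorem give the bound on $\ell_\pi(x)$.

At infinite depth, let $E_\infty$ and $J_\infty$ be the eventual values of $E_i$ and $J_i$. Put $z_e=0$ on $E_\infty$ and $z_e=\sigma$ elsewhere. Responses outside $J_\infty$ satisfy the first alternative. Those in $J_\infty$ satisfy the second by (4).

In bimatrix games, the Taylor remainder is zero. ∎

The second proposition shows that this construction cannot be improved. Define

$$\omega_x(t)=\max\{\ell_\pi(x):r_\pi(x)\le t\},\qquad t\ge0.$$

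This function is nonnegative and nondecreasing.

**Proposition 2.** *If $L<\infty$, there is a constant $C_0\ge1$ such that, for every $x\in X$, the sequence*

$$t_0=0,\qquad t_{i+1}=C_0\big(t_i+\omega_x(t_i)\big)$$

*satisfies $t_{L+1}\ge1$. With a nondegenerate follower, this remains true if the sequence starts from $t_1=C_0(V-SR(x))$.*

*Proof.* Let $\pi^*\in BR(x)$ attain $SR(x)$. Increasing $C_0$ increases every $t_i$. By compactness of $X_{\pi^*}$, it therefore suffices to treat $x=\phi(z)$ in a small neighborhood of a fixed $x^*\in X_{\pi^*}$.

If $\ell_{\pi^*}(x^*)>0$, then $t_1\ge1$ for large $C_0$. Otherwise, the pair is optimal and has depth $d\le L$. Put $\bar z_i=\max_{e\in E_i}z_e$. By (3), there is a constant $C_1$ with $r_\pi(x)\le C_1\bar z_i$ for all $\pi\in J_i$ and $i\le d$.

Let $i<d$ and $e\in E_{i+1}\setminus E_i$. Choose $\pi\in J_i$ with $\partial_e\ell_\pi(0)>0$. Setting the coordinates in $E(\pi)\cup\{e\}$ to zero gives a point of $X_\pi$, where $\ell_\pi\ge0$. Restoring $z_e$ increases $\ell_\pi$ by at least $cz_e$, because the derivative stays positive near $0$. Restoring the coordinates in $E(\pi)\subseteq E_i$ changes it by at most $C\bar z_i$. Therefore

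$$\omega_x(C_1\bar z_i)\ge\ell_\pi(x)\ge cz_e-C\bar z_i,\qquad\text{so}\qquad \bar z_{i+1}\le C\big(\bar z_i+\omega_x(C_1\bar z_i)\big).$$

For large $C_0$, induction gives $C_1\bar z_i\le t_i$ for $i\le d$. Some $\pi\in J_d$ has $\ell_\pi(x^*)>0$, and hence $\omega_x(t_d)\ge c$. Thus $t_{L+1}\ge t_{d+1}\ge1$.

With a nondegenerate follower, $J_0=\{\pi^*\}$. The first step then uses only $\ell_{\pi^*}(x)=V-SR(x)$. ∎

### B. Achievability Bound Against Efficient Followers

**Lemma 3.** *The plug-in rule satisfies $\Pr_x(\pi_k=\pi)\le Ce^{-ckr_\pi(x)^2}$. Both the plug-in rule and the annealed rule are efficient.*

**Theorem 1.** *In a regular game with an efficient follower, $G_K\le CK^{\alpha_L}$ if $L<\infty$. If $L=\infty$, then $G_K\le C\sqrt K$, and $G_K\le C$ in a bimatrix game.*

*Proof.* The case $L=0$ is trivial, and we may assume that $K$ is large. For $1\le L<\infty$, apply Proposition 1 with $d=L$ and the margins (2). A response of index $0$ contributes at most $CK\sigma_1=Cg$ to $G_K(x)$. A response of index $i\ge1$ has $T_\pi\le C\sigma_i^{-2}$, so it contributes at most $C\sigma_{i+1}\sigma_i^{-2}=Cg$.

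For $L=\infty$, Proposition 1 gives $G_K\le C(K\sigma^2+\sigma^{-2})$. Take $\sigma=K^{-1/4}$. In a bimatrix game, the first term is absent and we take $\sigma=\delta$. ∎

### C. Converse Bound Against No-Regret Followers

**Theorem 2.** *Suppose that the follower is nondegenerate and uses any no-regret rule, or that the game is regular and the follower uses the annealed rule.*

1. *At every depth, $G_K\ge-C\sqrt K$.*
2. *If $L<\infty$, then $G_K\ge cK^{\alpha_L}$ for all large $K$.*
3. *If $L<\infty$ and the follower is nondegenerate, every sequence with $G_K(x_K)=O(K^{\alpha_L})$ satisfies $V-SR(x_K)=\Theta(K^{\alpha_L-1})$.*

The proof uses the fact that a learning follower must often try a nearly optimal response.

**Lemma 4.** *Under either hypothesis of Theorem 2, for all $x$, $\pi$, and $K$,*

$$T_\pi(x,K)\ge c\min\{K,r_\pi(x)^{-2}\}-C.$$

*For a nondegenerate plug-in follower, there are also $r_0,k_0>0$ such that $\Pr_x(\pi_k=\pi)\ge ce^{-Ckr_\pi(x)^2}$ whenever $r_\pi(x)\le r_0$ and $k\ge k_0$.*

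*Proof of Theorem 2.* By Lemma 2 and the no-regret property, the negative terms in $G_K(x)$ sum to at least $-C\sqrt K$. This proves statement 1. Lemma 4 then gives, for each $\pi$,

$$G_K(x)\ge c\max\{\ell_\pi(x),0\}\min\{K,r_\pi(x)^{-2}\}-C\sqrt K.$$

Set $\varepsilon=(G_K(x)+C\sqrt K)/(cK)$, enlarging $C$ so that $\varepsilon\ge K^{-1/2}$. Then both $\omega_x(t)$ and $t$ are at most $\varepsilon(1+Kt^2)$. The sequence of Proposition 2 consequently satisfies

$$t_{i+1}\le C\varepsilon(1+Kt_i^2).\tag{5}$$

Put $\theta=K\varepsilon^2\ge1$ and $v_i=K\varepsilon t_i$. Inequality (5) reads $v_{i+1}\le C(\theta+v_i^2)$, with $v_0=0$. Hence $v_i\le C\theta^{2^{i-1}}$ for $1\le i\le L+1$. Since $t_{L+1}\ge1$,

$$K\varepsilon\le C(K\varepsilon^2)^{2^L}.$$

Rearranging gives $K\varepsilon\ge cK^{\alpha_L}$. Statement 2 follows because $\alpha_L>1/2$.

In statement 3, we have $\varepsilon=O(\sigma_1)$, so $V-SR(x_K)\le\omega_{x_K}(0)=O(\sigma_1)$. Suppose that $V-SR(x_K)=o(\sigma_1)$ along a subsequence. Use the second version of Proposition 2, for which $t_1=o(\sigma_1)$. By (5), $t_{i+1}\le C(\sigma_1+gt_i^2)$ for $i\ge1$. Induction and (2) give $t_i=o(\sigma_i)$. In particular, $t_{L+1}=o(1)$, a contradiction. ∎

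**Remark 1.** The converse for arbitrary rules needs some condition on the follower. Let $B=0$, and let $A$ have one column of ones and one of zeros. Then $L=0$, but a follower that always selects the first column gives $G_K=0$.

### D. The Depth of Static Bimatrix Games

For each column $j$, define

$$F_0=X_j,\qquad F_{i+1}=\{x\in F_i:u_{j'}(x)=V\text{ for every }j'\text{ with }F_i\subseteq X_{j'}\}.$$

**Proposition 3.** *The following statements hold for bimatrix games.*

1. *The depth is $L=\sup\{i:F_i\ne\emptyset\text{ for some }j\}$. For rational utilities, it is computable in polynomial time.*
2. *We have $L=0$ if and only if $\sup_x\min_{j\in BR(x)}u_j(x)<V$. We have $L=\infty$ if and only if some $x$ satisfies $u_j(x)=V$ for every $j\in BR(x)$.*
3. *The guessing game with $n\ge2$ actions has depth $n-1$.*
4. *Almost every game has a unique optimal pair. Its depth is $\infty$ if the strategy is pure and $1$ otherwise.*

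*Proof.* Statement 1: Let $(x^*,j)$ be optimal. Suppose $x^*\in F_i$ and $D_i$ is generated by $F_i-x^*$, as holds for $i=0$. By linearity, $J_i=\{j':F_i\subseteq X_{j'}\}$. If $x^*\notin F_{i+1}$, the pair has depth $i$. Otherwise, $D_{i+1}$ is generated by $F_{i+1}-x^*$. Thus the pair has depth at least $i$ exactly when $x^*\in F_i$. Every point of $F_1$ forms an optimal pair with $j$, which proves the formula. The value $V$ is found by linear programming [2]. Each step requires $O(n)$ further linear programs, and the sequence stabilizes within $n$ steps.

Statement 2: If $L=0$, Proposition 2 gives $\omega_x(0)\ge1/C_0$ for all $x$. If $L\ge1$, Proposition 1 with $d=1$ makes $\omega_x(0)$ arbitrarily small. If $L=\infty$, the same proposition gives an $x$ with $\omega_x(0)=0$. Conversely, any such $x$ belongs to a pair of infinite depth.

Statement 3: Here $X_j$ consists of the strategies with a largest coordinate at $j$. Induction gives $F_i=\{x\in X_j:x_{j-i}=\dots=x_j\}$ for $i<j$. Membership in $F_j$ would require the largest coordinate $x_1$ to be zero, so $F_j=\emptyset$.

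Statement 4: Fix a nondegenerate $B$. The value is the maximum of $v^\top A_j$ over finitely many pairs, where $v$ is a vertex of $X_j$. These are distinct linear functions of $A$, so the optimal pair $(x^*,j)$ is unique for almost every $A$. If $x^*$ is pure, nondegeneracy makes $j$ its only best response, and $L=\infty$. Otherwise, the vertex $x^*$ has another best response, which yields less than $V$. Then $F_1=\{x^*\}$ and $F_2=\emptyset$. ∎

Finite positive depth therefore grades the games in which the pessimistic value equals $V$ but is not attained.

### E. Exact Constants for Static Bimatrix Games

Let the follower be nondegenerate and use the plug-in rule, and let $L<\infty$. Fix $x^*$ with $SR(x^*)=V$, and put $J=BR(x^*)$.

By nondegeneracy, each $j'\in J$ has a direction $\zeta_{j'}$, tangent to the smallest face containing $x^*$, such that $\zeta_{j'}^\top B_j+\mathbf 1\{j=j'\}$ is constant over $j\in J$. This direction discourages $j'$ alone. Set $\Delta_j=\ell_j(x^*)$ and $\mu_{jj'}=-\zeta_{j'}^\top A_j$. For margins $z\in\mathbb R_+^J$, define

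$$\tilde\ell_j(z)=\begin{cases}\Delta_j,&\Delta_j>0,\\ \sum_{j'\ne j}\mu_{jj'}z_{j'},&\Delta_j=0.\end{cases}$$

The coefficients in the second case are nonnegative, because $x^*+t\zeta_{j'}\in X_j$ for small $t>0$.

Let $\xi$ be a centered Gaussian vector with the covariance of $(B_{aj})_{j\in J}$ for $a\sim x^*$. For $h\in[0,\infty]^J$ with $\min h=0$ and $0<h_j<\infty$, define

$$\tau_j(h)=\int_0^\infty\Pr\big(\xi_j-\sqrt t\,h_j>\xi_{j'}-\sqrt t\,h_{j'}\text{ for all }j'\ne j\big)\,dt.$$

The differences $\xi_j-\xi_{j'}$, $j'\ne j$, have a nonsingular joint distribution by nondegeneracy. The integrand is at most $e^{-cth_j^2}$. Thus $\tau_j$ is positive, continuous, and at most $Ch_j^{-2}$.

A *profile* consists of an optimal pair $(x^*,j_0)$ and, for each $j\in J\setminus\{j_0\}$, a level $i_j\in\{1,\dots,L\}$ and a coefficient $h_j>0$. It prescribes

$$z_{j_0}=0,\qquad z_j=h_j\sigma_{i_j},\qquad x_K=x^*+\sum_jz_j\zeta_j.$$

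Its *cost* is

$$\Gamma=\lim_{K\to\infty}\frac{\tilde\ell_{j_0}(z)}{\sigma_1}+\sum_{j\ne j_0}\Big(\lim_{K\to\infty}\frac{\tilde\ell_j(z)}{\sigma_{i_j+1}}\Big)\,\tau_j\Big(\lim_{K\to\infty}\frac z{\sigma_{i_j}}\Big).\tag{6}$$

All these limits are explicit. Each scalar limit is $\infty$, $\Delta_j$, or a linear form in the coefficients of one level.

**Theorem 3.** *In this setting, every profile satisfies $G_K(x_K)/K^{\alpha_L}\to\Gamma$, and*

$$\lim_{K\to\infty}G_K/K^{\alpha_L}=\kappa:=\inf_{\rm profiles}\Gamma\in(0,\infty).$$

*Proof.* We first evaluate convergent sequences of strategies, and then show that no sequence does better than the profiles.

**Step 1: Losses.** Let $x_K\to x^*$ be any sequence, and set $z_j=r_j(x_K)$ for $j\in J$. For large $K$, the point $x^\circ=x_K-\sum_jz_j\zeta_j$ lies in $X$ and has best-response set $J$. Hence

$$\ell_j(x_K)=\ell_j(x^\circ)+\sum_{j'}\mu_{jj'}z_{j'},\qquad\ell_j(x^\circ)\ge0.$$

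Efficiency gives $z_jT_j=O(\sqrt K)$ for $j\in J$, and $T_j=O(1)$ for $j\notin J$. Therefore

$$G_K(x_K)\ge(1-o(1))\sum_{j\in J}\tilde\ell_j(z)T_j-O(\sqrt K).\tag{7}$$

If $x^\circ=x^*$, the reverse inequality holds with the signs of the error terms reversed.

**Step 2: Frequencies.** Suppose $z/\sigma_i\to h$, where $1\le i\le L$ and $0<h_j<\infty$. We have

$$\sigma_i^2T_j=\int_0^{K\sigma_i^2}\Pr_{x_K}\big(\pi_{\lceil t/\sigma_i^2\rceil}=j\big)\,dt,\qquad K\sigma_i^2\to\infty.$$

For $k=\lceil t/\sigma_i^2\rceil$, the Lindeberg central limit theorem gives $(\sqrt k(\hat x_k-x_K)^\top B_{j'})_{j'\in J}\Rightarrow\xi$. Also, $\sqrt k\,z\to\sqrt t\,h$. Ties have probability zero in the limit, and responses outside $J$ have vanishing probability. The integrand thus converges to that of $\tau_j(h)$. Lemma 3 provides an integrable bound, so

$$\sigma_i^2T_j\to\tau_j(h).\tag{8}$$

For a profile, $x^\circ=x^*$ and $T_{j_0}/K\to1$. Relations (2), (7), and (8) prove the first assertion. In particular, $\limsup G_K/g\le\kappa$.

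**Step 3: Reduction to profiles.** Choose strategies along a subsequence with $G_K(x_K)/g\to\kappa_-:=\liminf G_K/g$, which is finite by Theorem 1. Pass to a further subsequence so that $x_K\to x^*$ and all ratios $z_j/\sigma_i$ and $\tilde\ell_j(z)/\sigma_i$ converge in $[0,\infty]$. Theorem 2 and the upper semicontinuity of $SR$ give $SR(x^*)=V$, so these quantities are defined. By (7) and Lemma 4,

$$\tilde\ell_j(z)=O(\sigma_1+gz_j^2).\tag{9}$$

Divide $J$ into three classes.

- An index is *small* if $z_j=o(\sigma_1)$.
- It is *sharp at level $i\le L$* if $z_j/\sigma_i$ has a finite positive limit.
- It is *intermediate at level $i\le L$* if $\sigma_i=o(z_j)$ and $z_j=o(\sigma_{i+1})$.

The small indices are selected $K-o(K)$ times in expectation. Let $j_0$ minimize $\lim\tilde\ell_j(z)/\sigma_1$ among them, and call the minimum $\beta$. By (7) and (8),

$$\kappa_-\ge\beta+\sum_{j\text{ sharp}}\Big(\lim\frac{\tilde\ell_j(z)}{\sigma_{i_j+1}}\Big)\tau_j\Big(\lim\frac z{\sigma_{i_j}}\Big).\tag{10}$$

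In particular, $\beta<\infty$, so $\Delta_{j_0}=0$.

For a large $M$, form a profile at $(x^*,j_0)$. Sharp indices keep their levels and limiting coefficients. Small indices other than $j_0$ receive level $1$ and coefficient $1/M$. Intermediate indices keep their levels and receive coefficient $M$. An index with $z_j=o(\sigma_{i+1})$, $i\ge1$, thus receives a level of at most $i$.

We examine the terms of (6) for this profile. Since the coefficients of $\tilde\ell_j$ are nonnegative, a bound on $\tilde\ell_j(z)$ bounds every margin that appears in it.

- The term for $j_0$ involves only small indices and sharp indices of level $1$. It equals $\beta+O(1/M)$.
- For a sharp $j$ of level $i$, (9) gives $\tilde\ell_j(z)=O(\sigma_{i+1})$. Its scalar limit is therefore unchanged. As $M\to\infty$, the argument of $\tau_j$ converges to the one in (10).
- For a small $j\ne j_0$, (9) gives $\tilde\ell_j(z)=o(\sigma_2)$. Thus $\Delta_j=0$ and only levels up to $1$ appear. Its term is zero.
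- For an intermediate $j$ of level $i<L$, (9) gives $\tilde\ell_j(z)=o(\sigma_{i+2})$. Thus $\Delta_j=0$ and only levels up to $i+1$ appear, so its scalar limit is $O(M)$. At level $L$, that limit is $\Delta_j$. In both cases $\tau_j=O(M^{-2})$, so the term is $O(1/M)$.

As $M\to\infty$, the cost converges to the right side of (10). Hence $\kappa\le\kappa_-$, and the limit exists. It lies in $(0,\infty)$ by Theorems 1 and 2. ∎

### F. Other Models of Imperfect Followers

**Corollary 1.** *Let $1\le L<\infty$.*

1. *With a nondegenerate plug-in follower, $V-\sup_xIR_k(x)=\Theta\big(\sqrt{\log^{(L)}k\,/\,k}\big)$ as $k\to\infty$.*
2. *In a bimatrix game, let the follower know $x$ and select $j$ with probability proportional to $e^{\lambda w_j(x)}$. The leader's optimal loss is $\Theta(\log^{(L)}\lambda\,/\,\lambda)$ as $\lambda\to\infty$.*
3. *In a bimatrix game, let the follower select the worst distribution $y$ for the leader subject to $\sum_jy_jr_j(x)\le\eta$. The leader's optimal loss is $\Theta(\eta^{L/(L+1)})$ as $\eta\to0$.*

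*Proof.* Statements 1 and 2: Put $(\Lambda,q)=(\sqrt k,2)$ or $(\lambda,1)$, respectively. For large $\Lambda$, the response probabilities satisfy

$$y_\pi\le Ce^{-c(\Lambda r_\pi)^q},\qquad y_\pi\ge ce^{-C(\Lambda r_\pi)^q}\ \text{ if }r_\pi\le r_0.$$

These bounds follow from Lemmas 3 and 4 in the first case and from the definition in the second.

For the upper bound, apply Proposition 1 with $d=L$ and $\sigma_i=M(\log^{(L+1-i)}\Lambda)^{1/q}/\Lambda$ for $1\le i\le L$, where $M$ is a large constant. A response of index $i\ge1$ has probability $O(1/\log^{(L-i)}\Lambda)$ and loss $O(\log^{(L-i)}\Lambda/\Lambda)$. It contributes $O(1/\Lambda)$. Responses of index $0$ contribute $O(\sigma_1)$.

For the lower bound, the negative terms of $\sum_\pi y_\pi\ell_\pi(x)$ sum to at least $-C/\Lambda$ by Lemma 2. Let $\varepsilon\ge1/\Lambda$ be the loss plus a sufficiently large multiple of $1/\Lambda$. Then $\omega_x(t)\le C\varepsilon e^{C(\Lambda t)^q}$. This also holds for $t>r_0$, where the right side exceeds every loss once $\Lambda$ is large.

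For the sequence of Proposition 2, set $v_i=(\Lambda t_i)^q+(\Lambda\varepsilon)^q\ge1$. We obtain

$$v_1\le C(\Lambda\varepsilon)^q,\qquad v_{i+1}\le e^{Cv_i},\qquad v_{L+1}\ge\Lambda.$$

Taking logarithms $L$ times gives $(\Lambda\varepsilon)^q\ge c\log^{(L)}\Lambda$, as required.

Statement 3: Apply Proposition 1 with $\sigma_i=\eta^{(L+1-i)/(L+1)}$. A response of index $i\ge1$ has probability at most $C\eta/\sigma_i$. Every response therefore contributes $O(\eta^{L/(L+1)})$.

Conversely, let $\varepsilon$ be the larger of $\eta$ and the loss of $x$. The follower can put probability $\min\{1,\eta/r_j(x)\}$ on any $j$ and the rest on a best response. Hence $\omega_x(t)\le\varepsilon(1+t/\eta)$. Proposition 2 gives $1\le C\varepsilon(\varepsilon/\eta)^L$. ∎

## V. Examples

### A. Car-Pedestrian Interactions

Suppose a nondegenerate bimatrix game has a unique optimal pair $(x^*,j_0)$ and exactly one other best response $j$ at $x^*$. Then $L=1$. Write $\mu=\mu_{j_0j}$, $\Delta=\Delta_j$, and $s^2=\operatorname{Var}_{a\sim x^*}(B_{aj}-B_{aj_0})$. The cost of a profile is $\mu h+\Delta s^2/(2h^2)$. Against the plug-in rule, Theorem 3 gives

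$$G_K\sim\tfrac32\,(\mu^2\Delta s^2)^{1/3}K^{2/3},\qquad\text{attained with the margin }\Big(\frac{\Delta s^2}{\mu K}\Big)^{1/3}.$$

In the example of [1], the car stops or proceeds, the pedestrian waits or crosses, and

$$A=\begin{bmatrix}0&0\\2&-8\end{bmatrix},\qquad B=\begin{bmatrix}2&1\\0&1\end{bmatrix}.$$

If the car stops with probability $p$, the margin is $2p-1$. Here $\mu=s^2=1$ and $\Delta=5$. An asymptotically optimal car uses

$$p=\tfrac12+\tfrac12(5/K)^{1/3},\qquad\text{and}\qquad G_K\sim\tfrac32\,5^{1/3}K^{2/3}.$$

The optimal correction need not reduce randomness. If $B_{11}$ is raised to $4$, the Stackelberg strategy becomes $p=1/4$. Rate-optimal strategies approach it from above, so they are *more* stochastic than the Stackelberg strategy.

### B. Guessing Games

By Theorem 3 and Proposition 3, the guessing game with $n\ge2$ actions and a plug-in follower satisfies

$$G_K\sim\kappa_nK^{2^{n-1}/(2^n-1)}$$

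for some $\kappa_n>0$. These games realize every exponent $2/3,\,4/7,\,8/15,\dots$. The game of Remark 1 realizes the exponent $1$ under the annealed rule.

## VI. Conclusions

The depth of a game determines the cost of being inferred. With a nondegenerate follower and finite depth, the leader must act suboptimally by $\Theta(K^{\alpha_L-1})$ per interaction to attain the optimal order $K^{\alpha_L}$. This holds for every efficient learning rule, in both static and dynamic games.

Three cases are not fully resolved. At infinite depth, we bound $|G_K|$ by $O(\sqrt K)$ but do not classify the smaller orders. For degenerate bimatrix games with the plug-in rule, we prove only the upper bound. In dynamic games, we determine the order under Assumption 1, but not the leading constant.

## Appendix: Proofs of the Technical Results

*Proof of Lemma 1.* Fix $\pi$, a relatively open face $F$ of $X$, and a set $E$ of pairs $(s,b)$ with $b\ne\pi(s)$. Add $\theta_{s,b}$ to $f^{\rm f}(s,\cdot,b)$ for each pair in $E$. This leaves the value function of $\pi$ unchanged and replaces $\psi^\pi_{s,b}$ by $\psi^\pi_{s,b}-\theta_{s,b}$.

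By Sard's theorem, almost every $\theta$ is a regular value of $(\psi^\pi_e)_{e\in E}:F\to\mathbb R^E$. For such $\theta$, the required independence holds wherever the perturbed functions all vanish. The exceptional utilities form a semialgebraic, hence measurable, set. Fubini's theorem and a finite union over $\pi$, $F$, and $E$ finish the proof. ∎

*Proof of Lemma 2.* In a bimatrix game, $X_{\pi^*}$ is a polytope. Near $x^*$, it coincides with $x^*$ plus a cone with finitely many generators $h_e$. Put $\phi(z)=x^*+\sum_ez_eh_e$. By Carathéodory's theorem, each $h$ in this cone has a representation with $z\ge0$ and $\|z\|\le C\|h\|$. This gives property 1. For $\pi\in BR(x^*)$, the function $r_\pi\circ\phi$ is linear with nonnegative coefficients. This gives property 2.

With a nondegenerate follower, consider the active functions $\psi^{\pi^*}_{s,b}$ and the action probabilities that vanish at $x^*$. Their gradients are independent on the affine hull of $X$. By the inverse function theorem, they extend to a smooth coordinate system centered at $x^*$. Locally, $X_{\pi^*}$ is the set where these particular coordinates are nonnegative. Writing each remaining coordinate as a difference of two nonnegative variables defines $\phi$ and gives property 1.

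For $\pi\in BR(x^*)$, let $E(\pi)=\{(s,\pi(s)):\pi(s)\ne\pi^*(s)\}$. Identity (1) shows that these pairs are active and gives property 2. The set is nonempty for $\pi\ne\pi^*$. In a nondegenerate bimatrix game, the chosen coordinates can be taken affine, so both parts of property 3 hold.

For the last claim, compactness allows us to work with $x=\phi(z)$ near some $x^*\in X_{\pi^*}$. If $\pi\notin BR(x^*)$, then $r_\pi(x)\ge c$, and the claim follows from boundedness. Otherwise, setting the coordinates in $E(\pi)$ to zero moves $x$ by at most $Cr_\pi(x)$ and reaches $X_\pi$. The function $\ell_\pi$ is Lipschitz and is nonnegative there. ∎

*Proof of Lemma 3.* Generate the leader's successive actions at each state $s$ from an i.i.d. sequence with law $x(s)$. Conditionally on the past, each interaction visits $s$ with probability at least $\rho$. By the Azuma–Hoeffding inequality, the first $k$ interactions yield fewer than $\rho k/2$ samples at $s$ with probability at most $e^{-\rho^2k/2}$.

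For Bernoulli sample means $\hat p_n$ with mean $p$, the maximal inequality for the supermartingales $\exp(\pm4tn(\hat p_n-p)-2nt^2)$ gives

$$\Pr(\exists n\ge N:|\hat p_n-p|\ge t)\le2e^{-2Nt^2}.$$

A union bound and the boundedness of $X$ yield

$$\Pr_x(\|\hat x_k-x\|\ge t)\le Ce^{-ckt^2}.\tag{11}$$

The function $r_\pi$ is Lipschitz, and the plug-in rule selects $\pi$ only when $r_\pi(\hat x_k)=0$. The first claim follows from (11).

Write $r=r_\pi(x)$. The annealed rule selects $\pi$ with probability at most

$$\mathbb E\,e^{-\sqrt k\,r_\pi(\hat x_k)}\le e^{-\sqrt k\,r/2}+Ce^{-ckr^2}.$$

For $r>0$, both rules' bounds sum over $k\ge1$ to at most $C/r^2$. ∎

*Proof of Lemma 4.* Write $r=r_\pi(x)$. For the annealed rule, Jensen's inequality and (11) give

$$\Pr_x(\pi_k=\pi)\ge|\Pi|^{-1}\,\mathbb E\,e^{-\sqrt k\,r_\pi(\hat x_k)}\ge ce^{-\sqrt k\,r}.$$

Summing over $k\le\min\{K,r^{-2}\}$ proves the claim.

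Now let the follower be nondegenerate. We first show that there are $r_1,t_1>0$ with the following property. Whenever $r\le r_1$ and $0<t\le t_1$, some $x'\in X$ satisfies

$$r_{\pi'}(x')\ge\rho t/2-r\quad(\pi'\ne\pi),\qquad \mathrm{KL}\big(x'(s)\,\|\,x(s)\big)\le Ct^2\quad(s\in\mathcal S).\tag{12}$$

Fix $x^*\in X_\pi$. Choose $h$ tangent to the smallest face containing $x^*$ such that every active $\psi^\pi_{s,b}$ has derivative $1$ along $h$. By (1), $w_\pi-w_{\pi'}$ has derivative at least $\rho$ along $h$ for every $\pi'\in BR(x^*)\setminus\{\pi\}$. For $\pi'\notin BR(x^*)$, that difference is bounded away from zero near $x^*$.

Thus $x'=x+th$ satisfies the first part of (12) when $x$ is near $x^*$ and $t$ is small. It lies in $X$ and satisfies the second part because $h$ changes only probabilities that are bounded away from zero. Finitely many such neighborhoods cover $X_\pi$. They also cover $\{r_\pi\le r_1\}$ for small $r_1$.

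Let $P$ and $P'$ be the laws of the first $k$ interactions and the follower's choices under $x$ and $x'$. The expected number of steps is at most $k/(1-\gamma)$, so the chain rule gives $\mathrm{KL}(P'\|P)\le Ckt^2$. The data processing inequality gives $\mathrm{KL}(P'\|P)\ge P'(\mathcal E)\log(1/P(\mathcal E))-\log2$ for any event $\mathcal E$. Hence

$$P'(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad P(\mathcal E)\ge\tfrac14e^{-Ckt^2}.\tag{13}$$

For a no-regret rule, put $k=\lfloor\min\{K,r^{-2}\}\rfloor$. Bounded values of $k$ are covered by the additive constant. For larger $k$, apply (12) with $t=2(2R+1)/(\rho\sqrt k)$. Every $\pi'\ne\pi$ has $r_{\pi'}(x')\ge2R/\sqrt k$, so the regret bound gives $T_\pi(x',k)\ge k/2$. Apply (13) to the event that $\pi$ is selected at an independent uniform time in $\{1,\dots,k\}$. It yields $T_\pi(x,K)\ge T_\pi(x,k)\ge ck$.

For the plug-in rule, take $t=(2/\rho)(r+M/\sqrt k)$ for a large constant $M$. This choice is admissible when $r$ is small and $k$ is large. Lemma 3 and (12) give $P'(\pi_k=\pi)\ge1/2$, and (13) proves the last claim. ∎
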